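# Realizable geometry-dependent measurement uncertainty for a Swerling I target at high SNR and application to the PCRLB in clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent posterior Cramér–Rao lower bound (PCRLB) for radar tracking in clutter lets the detection probability and the Gaussian error covariance depend on geometry through the signal-to-noise ratio (SNR). This adds an information gain factor (IGF) to the usual information reduction factor (IRF). We ask which models of this kind a receiver can produce from an echo, and how large their two factors can be. We treat a Swerling I target in the high-SNR limit and allow any receiver that is not told the mean SNR.

A model with the Swerling detection law and errors proportional to $\mathrm{SNR}^{-1/2}$ is realizable exactly when its normalized error has the law of $(G+V)/\sqrt B$. Here $G$ is standard normal, $B$ is unit exponential, $V$ is arbitrary, and the three are independent. This excludes the Gaussian model.

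For such realizable models in $n\ge2$ dimensions, with error contours shaped like the CRLB, the IRF $\Lambda$ and the normalized IGF $\Gamma$ obey a linear trade-off. With certain detection it reads $\Gamma+4\Lambda/(n+2)\le1$. It holds at every Poisson clutter density and is sharp without clutter. In the same class, the Student law with two degrees of freedom uniquely maximizes the IRF at every clutter density and detection probability. We also bound the IGF of the conventional receiver at every threshold.

**Index Terms:** target measurement uncertainty, PCRLB, information gain factor, convolution theorem.

## I. Introduction

The PCRLB bounds the mean square error of a tracker by a recursion on the Fisher information matrix (FIM) [1]. Missed detections and clutter enter it through a scalar IRF, for Gaussian errors and for wider symmetric families [2], [3]. Shi et al. [4] also allow the target measurement uncertainty (TMU), meaning the detection probability and the error law, to vary with the target-to-radar geometry. Their target is Swerling I, and their error is Gaussian with covariance inversely proportional to the SNR. The size of the errors then tells the tracker something about the target position, and the IGF measures this contribution.

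These bounds take the TMU as given. A measurement, however, is computed from an echo, and the echo limits what it can reveal. With three Gaussian components, the TMU of [4] gives a detected measurement $3/2$ units of Fisher information about the logarithm of the SNR. The entire Swerling I echo holds less than one unit. This raises two questions: which geometry-dependent TMUs can exist, and what are their best information factors?

Earlier work describes particular receivers and particular noise laws. Kanter [5] studied the exact law of the monopulse ratio. Renaux et al. [6] showed that unconditional maximum likelihood has a Student limit at high SNR and is not efficient. The FIM of the Student law is known [7] and has been used in filtering bounds [8]. The benefit of reporting the amplitude to the tracker is also well established [9].

On the statistical side, Hájek's convolution theorem [10] and Jeganathan's mixed normal version [11] describe the limit laws of regular estimators. In the latter, the extra noise may depend on the random information, which here is the echo amplitude. Such noise can carry information about the SNR, so these theorems do not order the IRF or the IGF.

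This paper optimizes over all receivers. Its three contributions concern a Swerling I target in the high-SNR limit.

- We determine all realizable TMU models (Theorem 1, an adaptation of [10], [11]). We then identify those with the detection law and SNR scaling used in [4] (Theorem 2). None of the latter has a finite covariance.
- For the latter models, with $n\ge2$ and CRLB-shaped error contours, we prove a trade-off between the IRF and the IGF that is sharp without clutter (Theorem 3). We also find the exact maximum of the IRF at every clutter density (Theorem 4).
- We give both factors of the maximizing model as double integrals, and bound the IGF of the conventional receiver at every threshold (Theorem 5).

Section II characterizes realizable TMU, and Section III derives the limits on the two factors. Section IV applies them to the PCRLB. Section V discusses two numerical cases, and Section VI concludes. The longer proofs are in the appendices.

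## II. Realizable target measurement uncertainty

### A. Echo and receiver

Let $\mathbf x$ be the target state and $\eta=\mathbf h(\mathbf x)\in\mathbb R^n$ the noise-free measurement. In [4], $n=3$, and $\eta$ consists of bistatic range, bistatic velocity and direction of arrival. The echo of one scan is

$$
\mathbf y=\alpha\,\mathbf s(\eta)+\mathbf e\in\mathbb C^N,\qquad \alpha\sim\mathcal{CN}(0,\Psi),\quad \mathbf e\sim\mathcal{CN}(0,\mathbf I). \tag{1}
$$

Here $\alpha$ and $\mathbf e$ are independent, and $\Psi$ is the mean SNR. The signature $\mathbf s$ has unit norm and is continuously differentiable near an operating point $\eta_0$. Put

$$
\mathbf s_0=\mathbf s(\eta_0),\quad \mathbf P=\mathbf I-\mathbf s_0\mathbf s_0^H,\quad \mathbf D=\mathbf P\,\frac{\partial\mathbf s}{\partial\eta}(\eta_0),\quad \mathbf K=2\operatorname{Re}(\mathbf D^H\mathbf D),
$$

and suppose that $\mathbf K$ is positive definite. Then $\mathbf R=(\Psi\mathbf K)^{-1}$ is the usual CRLB for $\eta$ at SNR $\Psi$. In this notation, the TMU of [4] is

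$$
P_d=P_{FA}^{1/(1+\Psi)},\qquad \mathbf z-\eta\sim\mathcal N(0,\mathbf R)\ \text{ given detection}. \tag{2}
$$

A *receiver* is any measurable, possibly randomized, rule that maps $\mathbf y$ to a measurement $\mathbf z\in\mathbb R^n$ or to a miss.

**Assumption 1:** The receiver is not told $\eta$ or $\Psi$, and the TMU model must hold when these are varied separately.

Thus one receiver must serve targets with a range of mean cross sections. It may use $\eta_0$, and the tracker may know the function $\Psi(\mathbf x)$.

### B. Characterization of realizable models

Using the CRLB as an error covariance is a high-SNR approximation, so we only require a model to hold in that limit. Fix an open interval $\mathcal I\subset(0,\infty)$ containing $1$, and write

$$
\Psi=\rho\psi,\qquad \eta=\eta_0+(\rho\mathbf K)^{-1/2}\delta,\qquad \zeta=(\rho\mathbf K)^{1/2}(\mathbf z-\eta_0), \tag{3}
$$

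with $\psi\in\mathcal I$ and $\delta\in\mathbb R^n$. The normalized error is $\zeta-\delta$.

A *TMU model* is a family $(Q_\psi)_{\psi\in\mathcal I}$ of measures on $\mathbb R^n$ with total mass $P_d(\psi)\le1$. It is *realizable* if there is a sequence $\rho\to\infty$, with one receiver for each $\rho$, such that

$$
\mathrm E\big[\varphi(\zeta-\delta)\,\mathbf 1_{\rm detection}\big]\to\int\varphi\,dQ_\psi
$$

for every $(\delta,\psi)$ and every bounded continuous $\varphi$.

**Theorem 1.** *A TMU model is realizable if and only if*

$$
Q_\psi=\int_0^\infty\psi^{-1}e^{-a/\psi}\,\big[\mathcal N(0,\mathbf I/a)*\mu_a\big]\,da \tag{4}
$$

*for a measurable family of measures $\mu_a$ on $\mathbb R^n$ of mass at most one.*

We next impose the SNR dependence of (2), leaving the shape of the error free.

**Assumption 2:** For some $u\ge0$, $P_d(\psi)=e^{-u/\psi}$. Given detection, the normalized error has the law of $W/\sqrt\psi$, where the law of $W$ does not depend on $\psi$.

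This detection law is the limit of that in (2) when $-\rho^{-1}\ln P_{FA}\to u$. A fixed false alarm rate gives $u=0$.

**Theorem 2.** *A model satisfying Assumption 2 is realizable if and only if*

$$
W\overset{d}{=}\frac{G+V}{\sqrt B}, \tag{5}
$$

*where $G\sim\mathcal N(0,\mathbf I_n)$, $B$ is exponential with mean one, $V$ is any random vector, and the three are independent. In particular $\mathrm E|W|^2=\infty$, so no Gaussian $W$ is realizable.*

Both theorems are proved in Appendix A. We call the choice $V=0$ the *Student model*, since $G/\sqrt B$ is Student with two degrees of freedom.

**Remark 1:** Assumption 2 is automatic for any single receiver with a regular high-SNR limit. Suppose that, as $\Psi\to\infty$ along every path $\eta=\eta_0+(\Psi\mathbf K)^{-1/2}\delta$, its detection probability tends to one and $\mathbf R^{-1/2}(\mathbf z-\eta)$ tends in law to the same $W$. Substituting $\Psi=\rho\psi$ gives Assumption 2 with $u=0$. Hence $W$ has the form (5).

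## III. Limits on the information reduction and gain factors

### A. The two factors for a general error law

**Assumption 3:** $n\ge2$, and the law of $W$ is rotation invariant.

In the original coordinates, this says that the error density is constant on the ellipsoids defined by $\mathbf R$, as in (2).

Let $f$ be the density of $W$, and put $\nu=n/2$ and $p=e^{-u}$. Clutter is an independent Poisson process on $\mathbb R^n$ with state-independent density $\lambda$ in the normalized coordinates. For $\lambda>0$, the likelihood of the measurement set $\{\zeta_i\}$ relative to clutter alone is

$$
\ell=1-P_d(\psi)+\frac{P_d(\psi)}{\lambda}\sum_i\psi^{\nu}f\big(\sqrt\psi\,(\zeta_i-\delta)\big). \tag{6}
$$

Let $\mathrm E_0$ denote expectation under clutter alone. The FIM for $(\delta,\ln\psi)$ at $\delta=0$, $\psi=1$ is $\mathrm E_0[\nabla\ell\,\nabla\ell^T/\ell]$. For $\lambda=0$, we use the FIM of the target measurement or miss alone.

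By symmetry, the FIM has the form $\operatorname{diag}(\Lambda\mathbf I_n,\Gamma)$. With $\mathbf H$ the Jacobian of $\mathbf h$, the chain rule gives

$$
\mathbf J^{\mathbf Z}(\mathbf x)=\Lambda\,\mathbf H^T\mathbf R^{-1}\mathbf H+\frac{\Gamma}{\Psi^2}\,\frac{\partial\Psi}{\partial\mathbf x}\Big[\frac{\partial\Psi}{\partial\mathbf x}\Big]^T. \tag{7}
$$

This is the decomposition in [4]: $\Lambda$ is the IRF and $\Gamma/\Psi^2$ is the IGF. We call $\Gamma$ the normalized IGF. Unlike [4], we keep the information in the number of measurements and use no gate. Conditioning on that number, or restricting the data to a fixed gate, can only decrease the FIM.

Without clutter,

$$
\Lambda=pL(f),\qquad \Gamma=\gamma(p)+pS(f),\qquad \gamma(p)=\frac{p\ln^2p}{1-p}, \tag{8}
$$

where $\gamma(1)=0$ and

$$
L(f)=\frac1n\int\frac{|\nabla f|^2}{f}\,dw,\qquad S(f)=\int\frac{(\nu f+\tfrac12w\cdot\nabla f)^2}{f}\,dw .
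$$

The term $\gamma(p)$ comes from the hit or miss, and $pS(f)$ comes from the spread of the error. The Gaussian model has $L=1$ and $S=n/2$.

We use two standard identities for a Poisson process $\Pi$ of density $\lambda$, namely the Mecke formula and the Laplace functional [12]. For nonnegative $F$ and $v$,

$$
\mathrm E_0\sum_iF(\zeta_i,\Pi\setminus\{\zeta_i\})=\lambda\int \mathrm E_0F(w,\Pi)\,dw,\qquad \mathrm E_0e^{-\sum_iv(\zeta_i)}=e^{-\lambda\int(1-e^{-v})}. \tag{9}
$$

Write (6) as a sum of nonzero terms $\ell_i$. For any parameter derivative $\partial$, the Cauchy–Schwarz inequality gives $(\partial\ell)^2/\ell\le\sum_i(\partial\ell_i)^2/\ell_i$. By (9), the mean of the right side is the clutter-free information. Thus (8) bounds both factors from above for every $\lambda$.

### B. Trade-off between the two factors

The vector $V$ in (5) is not merely harmful noise. If it lies on a large sphere, then $|W|$ nearly reveals the echo amplitude, and $S(f)$ increases. The next theorem gives the price in IRF.

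**Theorem 3.** *Every realizable model satisfying Assumptions 2 and 3 obeys, for all $\lambda\ge0$,*

$$
\Lambda\le p\,\frac{n+2}{n+4},\qquad \Gamma+\frac{4}{n+2}\,\Lambda\le p+\gamma(p). \tag{10}
$$

*For $\lambda=0$, the Student model attains equality in both. Moreover, every point of the segment from its pair $(\Lambda,\Gamma)$ to $(0,\,p+\gamma(p))$ is a limit of clutter-free pairs of such models.*

*Proof.* Applying an independent uniform rotation in (5), we may take $V$ rotation invariant. Given $V$, the variable $|G+V|^2$ is noncentral chi-square. Hence $|G+V|^2/2$ is a mixture of unit-scale gamma laws with shapes $b=\nu+j$, $j=0,1,\dots$. Dividing such a gamma variable by $B$ gives the distribution function $x\mapsto(x/(1+x))^b$. Therefore

$$
f=\sum_{j\ge0}\pi_jf_j,\qquad f_j(w)=c_n\,b\,r^j(1-r)^{\nu+1},\qquad r=\frac{|w|^2}{2+|w|^2}. \tag{11}
$$

Here $(\pi_j)$ is a probability vector, $c_n$ depends only on $n$, and $f_0$ is the Student density. Under $f_j$, the variable $r$ has density $br^{b-1}$ on $(0,1)$. The sum is $(1-r)^{\nu+1}$ times a power series in $r$, so it may be differentiated termwise.

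With $d_j=(b+1)r-j$, differentiation gives

$$
\tfrac12w\cdot\nabla f_j=-d_jf_j,\qquad |\nabla f_j|^2=2\,\frac{1-r}{r}\,d_j^2f_j^2. \tag{12}
$$

Consequently

$$
S(f_j)=\int_0^1br^{b-1}\big(b-(b+1)r\big)^2dr=\frac{b}{b+2},
$$

$$
\nu L(f_j)=\int_0^1br^{b-2}(1-r)\,d_j^2\,dr=\frac{(\nu-1)^2}{b-1}+\frac{2}{b+2},
$$

where the first fraction on the right is read as zero when $\nu=1$. Since $(b+2)/(b-1)$ decreases in $b$, we have $(b+2)\nu L(f_j)\le(\nu-1)(\nu+2)+2=\nu(\nu+1)$. That is,

$$
L(f_j)\le\frac{\nu+1}{\nu+j+2}=\frac{n+2}{4}\big(1-S(f_j)\big), \tag{13}
$$

with equality for $j=0$. By Cauchy–Schwarz, $L$ and $S$ are convex in $f$. Averaging (13) over $j$ and using (8) proves (10), with equality for $f_0$ when $\lambda=0$.

For the last assertion, let $\varphi$ range over smooth functions with compact support in $\mathbb R^n\setminus\{0\}$. Integration by parts and density in $L^2(f)$ give

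$$
L(f)=\sup_\varphi \mathrm E\big[2\partial_1\varphi(W)-\varphi(W)^2\big],\qquad S(f)=\sup_\varphi \mathrm E\big[-W\cdot\nabla\varphi(W)-\varphi(W)^2\big].
$$

Let $V=0$ with probability $\theta$, and otherwise let $V=m\Theta$ with $\Theta$ uniform on the unit sphere. On the second event, $W/m\to\Theta/\sqrt B$ as $m\to\infty$. This limit law has $S=1$, the information in an exponential variable about its log-mean.

Use the test functions $\varphi_1(w)$ for $L$ and $\varphi_1(w)+\varphi_2(w/m)$ for $S$. Bounded convergence, followed by the suprema over $\varphi_1$ and $\varphi_2$, gives

$$
\liminf_m L\ge\theta L(f_0),\qquad \liminf_m S\ge\theta S(f_0)+1-\theta .
$$

These lower limits lie on the line $S+4L/(n+2)=1$, so the upper bound forces convergence to them. Letting $\theta$ range over $[0,1]$ gives the segment. ∎

### C. The largest information reduction factor in clutter

Theorem 3 does not account for the loss caused by clutter. For the IRF we can determine the optimum exactly.

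**Theorem 4.** *Fix $p\in(0,1]$ and $\lambda\ge0$. Among realizable models satisfying Assumptions 2 and 3, the Student model is the unique maximizer of $\Lambda$.*

The main step is the following inequality, proved in Appendix B.

**Lemma 1.** *For $n\ge2$, every integer $j\ge1$ and every $\xi>0$,*

$$
\int\frac{|\nabla f_j|^2}{f_j+\xi}\,dw<\int\frac{|\nabla f_0|^2}{f_0+\xi}\,dw .
$$

*Proof of Theorem 4.* For $\lambda=0$, use (13) and convexity. Now let $\lambda>0$ and put

$$
\xi_f=\lambda(1-p)/p+\sum_if(\zeta_i).
$$

By (6), $n\Lambda=(p/\lambda)\,\mathrm E_0[\,|\sum_i\nabla f(\zeta_i)|^2/\xi_f]$. The double sum is absolutely integrable, because $(\sum_i|\nabla f(\zeta_i)|)^2/\xi_f\le\sum_i|\nabla f(\zeta_i)|^2/f(\zeta_i)$.

Given the radii $|\zeta_i|$, the directions are independent and uniform, and $\xi_f$ is fixed. The cross terms therefore have mean zero. By (9),

$$
\Lambda=\frac pn\int|\nabla f|^2\,\mathrm E_0\frac1{f(w)+\xi_f}\,dw,\qquad \mathrm E_0\frac1{y+\xi_f}=\int_0^\infty e^{-sy-\lambda\Phi_f(s)}ds, \tag{14}
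$$

where

$$
\Phi_f(s)=s\,\frac{1-p}{p}+\int\big(1-e^{-sf}\big)\,dw .
$$

We claim that $\Phi_f\ge\Phi_{f_0}$. Let $E$ be a set of finite volume $|E|$, and let $E^*$ be the centered ball of the same volume. Among sets of a given volume, an isotropic Gaussian gives the most mass to the ball about its mean. Conditioning on $(B,V)$ in (5) thus gives $\int_Ef\le\int_{E^*}f_0$. For every $y>0$, it follows that

$$
\int(f-y)_+=\sup_E\Big(\int_Ef-y|E|\Big)\le\int(f_0-y)_+ .
$$

Equivalently, $\int\min(f,y)\ge\int\min(f_0,y)$. The claim follows from $1-e^{-sf}=\int_0^\infty\min(f,y)\,s^2e^{-sy}\,dy$.

Replacing $\xi_f$ by $\xi_{f_0}$ in (14) can therefore only increase the integral. Using Cauchy–Schwarz in (11), and then Lemma 1, we obtain

$$
\Lambda\le\frac pn\,\mathrm E_0\sum_j\pi_j\int\frac{|\nabla f_j|^2}{f_j+\xi_{f_0}}\,dw\le\frac pn\,\mathrm E_0\int\frac{|\nabla f_0|^2}{f_0+\xi_{f_0}}\,dw .
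$$

The last expression is the IRF of the Student model. Since $0<\xi_{f_0}<\infty$ almost surely, the second inequality is strict unless $\pi_0=1$. ∎

**Remark 2:** Theorems 3 and 4 concern the FIM of the limiting model, which is what a PCRLB uses. A tracker that also receives the amplitude, separately or encoded in the low-order digits of $\mathbf z$, has information that this model does not describe.

## IV. Application to the PCRLB

### A. Factors of the Student model

Put $\Phi=\Phi_{f_0}$ and $g=(u+\nu-(\nu+1)r)f_0$. For $\lambda>0$, the Student model has

$$
\Lambda=\frac pn\int_0^\infty e^{-\lambda\Phi(s)}\int|\nabla f_0|^2e^{-sf_0}\,dw\,ds, \tag{15}
$$

$$
\Gamma=p\int_0^\infty e^{-\lambda\Phi(s)}\bigg[\int g^2e^{-sf_0}\,dw+\lambda\Big(\int g\,(1-e^{-sf_0})\,dw\Big)^2\bigg]ds. \tag{16}
$$

Equation (15) is (14). For (16), equations (6) and (12) give

$$
\Gamma=\frac p\lambda\,\mathrm E_0\Big[\Big(\sum_ig(\zeta_i)-u\lambda\Big)^2\Big/\xi_{f_0}\Big].
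$$

Write $1/\xi_{f_0}=\int_0^\infty e^{-s\xi_{f_0}}ds$. By (9), the weight $e^{-s\xi_{f_0}}$ has mean $e^{-\lambda\Phi(s)}$ and turns the clutter into a Poisson process of density $\lambda e^{-sf_0}$. For that process, $\sum_ig(\zeta_i)$ has mean $\lambda\int ge^{-sf_0}$ and variance $\lambda\int g^2e^{-sf_0}$. Since $\int g=u$, (16) follows.

The inner integrals are radial, so each factor requires only two nested scalar integrations. Inserted in (7), the factors give the measurement information for the recursion of [1], and hence for the trajectory control cost of [4]. By Theorem 4, (15) is the exact ceiling on the IRF under Assumptions 1–3.

### B. The conventional receiver

The conventional receiver declares a detection when $|\mathbf s_0^H\mathbf y|^2>-\ln P_{FA}$. It then reports the monopulse-type estimate

$$
\mathbf z=\eta_0+2\mathbf K^{-1}\operatorname{Re}\big(\mathbf D^H\mathbf y/\mathbf s_0^H\mathbf y\big).
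$$

By Step 1 of Appendix A, it realizes $P_d=e^{-u/\psi}$ with error $G/\sqrt{u+\psi B}$. For $u=0$ this is the Student model. For $u>0$ it violates Assumption 2, so it needs its own bound.

**Theorem 5.** *For every $n\ge1$, $u\ge0$ and $\lambda\ge0$, the limiting model of the conventional receiver satisfies*

$$
\Gamma\le\gamma(p)+p\,\frac{n}{n+4}.
$$

*Proof.* We use a single-crossing comparison in the manner of Lehmann [13]. By the argument after (9), it suffices to take $\lambda=0$.

Put $Y=|G|^2/2$ and $X_u=Y/(u+B)$. Given detection, the score for $\ln\psi$ is $\sigma_u=\mathrm E[B-1\mid X_u]$. Thus $\Gamma=\gamma(p)+pS_u$ with $S_u=\mathrm E\sigma_u^2$. The computation of $S(f_0)$ holds for all $n\ge1$ and gives $S_0=n/(n+4)$. It remains to prove $S_u\le S_0$ for $u>0$.

The conditional density of $B$ given $X_u=x$ is proportional to $(u+v)^\nu e^{-v(1+x)}$ for $v>0$. Its mean is bounded and decreasing in $x$. Let $U_u$ be the uniform variable obtained by applying the distribution function of $X_u$ to $X_u$. Then $\sigma_u=k(U_u)$ for a bounded decreasing function $k$.

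For $0<t<1$, write $\{U_u<t\}=\{Y<c(u+B)\}$ and $\{U_0<t\}=\{Y<c_0B\}$. These events have equal probability, so $c<c_0$. The difference $\Delta_t=\mathbf 1_{U_0<t}-\mathbf 1_{U_u<t}$ has mean zero and satisfies $(B-v_*)\Delta_t\ge0$, where $v_*=cu/(c_0-c)$. Hence $\mathrm E[(B-1)\Delta_t]\ge0$.

The function $k$ is a constant plus a positive mixture of indicators of intervals $(0,t)$. Therefore

$$
S_u=\mathrm E[(B-1)k(U_u)]\le \mathrm E[(B-1)k(U_0)]=\mathrm E[\sigma_0k(U_0)]\le\sqrt{S_0S_u}.\qquad∎
$$

Without clutter, the Gaussian model attributes $pn/2$ to the spread of the error. At any threshold, the conventional receiver delivers at most the fraction $2/(n+4)$ of this amount.

**Remark 3:** The scaling condition in Assumption 2 cannot be dropped from Theorems 3 and 4. Location information is at least the reciprocal of the variance, so for $u>0$ this receiver has $\Lambda\ge p/\mathrm E[(u+B)^{-1}]>pu$ at $\lambda=0$. For $u\ge1$, this exceeds even the Gaussian value $p$, because only unusually strong echoes pass the threshold.

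## V. Numerical cases and discussion

### A. Case 1: the obstruction at finite SNR

For fixed $\eta$, the density of (1) relative to noise alone is $(1+\Psi)^{-1}\exp\{|\mathbf s^H\mathbf y|^2\,\Psi/(1+\Psi)\}$. The echo therefore has Fisher information $\Psi^2/(1+\Psi)^2<1$ about $\ln\Psi$. The same formula shows that, for every receiver, every output event $E$ and $\Psi_1<\Psi_2$,

$$
\Pr\nolimits_{\Psi_2}(E)\ge\frac{1+\Psi_1}{1+\Psi_2}\Pr\nolimits_{\Psi_1}(E). \tag{17}
$$

Take $n=3$ and $P_{FA}=10^{-3}$, as in [4]. Let $E$ be a detection outside the rectangular gate, in whitened coordinates, whose half-width is four standard deviations at $\Psi=100$. Model (2) gives $E$ probability $0.266$ at $\Psi=10$ and $1.8\times10^{-4}$ at $\Psi=100$.

By (17), a receiver that matches the first value has probability at least $0.029$ at $\Psi=100$. This is about 160 times the modeled value, so the conflict is already present between 10 and 20 dB.

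### B. Case 2: comparison of the factors

The table takes $p=1$ and $\lambda=0$.

| Data or model | $\Lambda$ | $\Gamma$ | $(\Lambda,\Gamma)$ for $n=3$ |
|---|---|---|---|
| Gaussian TMU of [4] | $1$ | $n/2$ | $(1,\ 3/2)$ |
| Entire echo, high-SNR limit | $1$ | $1$ | $(1,\ 1)$ |
| Student model | $\frac{n+2}{n+4}$ | $\frac{n}{n+4}$ | $(5/7,\ 3/7)$ |
| Other end of the segment in Theorem 3 | $0$ | $1$ | $(0,\ 1)$ |

For $n=3$, Theorem 3 requires $\Gamma+4\Lambda/5\le1$, whereas the Gaussian model gives $2.3$. The relative weight $\Gamma/\Lambda$ of the two terms in (7) is $3/2$ in the Gaussian model and $3/5$ in the Student model. Changing the model therefore alters the shape of the information matrix used for trajectory control, as well as its size.

## VI. Conclusion

We have determined which high-SNR TMU models can be produced from a Swerling I echo by a receiver that is not told the mean SNR. With the Swerling detection law and inverse square root scaling, they are exactly the laws (5). For CRLB-shaped errors in at least two dimensions, their IRF and IGF obey (10), and the Student model uniquely maximizes the IRF at every clutter density.

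Sharpness of the joint trade-off is proved only without clutter. The exact region in clutter, and the corresponding regions for $n=1$ or other error contours, are not determined here.

## Appendix A: Proofs of Theorems 1 and 2

### Proof of Theorem 1

*Step 1: the limit of the echo.* The echo is equivalent to the centered circular Gaussian vector $(\rho^{-1/2}\mathbf s_0^H\mathbf y,\ \mathbf P\mathbf y)$. Put $\mathbf C=\mathbf D\mathbf K^{-1/2}$. Under (3), $\sqrt\rho\,\mathbf P\mathbf s(\eta)\to\mathbf C\delta$. The covariance of this vector thus converges to that of

$$
(\beta,\mathbf y_\perp),\qquad \beta\sim\mathcal{CN}(0,\psi),\qquad \mathbf y_\perp=\beta\mathbf C\delta+\mathbf P\mathbf e,
$$

with $\beta$ independent of $\mathbf e$. The limit covariance is nonsingular on $\mathbb C\times\operatorname{range}\mathbf P$, so the laws converge in total variation.

Put $A=|\beta|^2$ and $Z=2\operatorname{Re}(\mathbf C^H\mathbf y_\perp/\beta)$. Since $2\operatorname{Re}(\mathbf C^H\mathbf C)=\mathbf I$, the limit density depends on the parameters only through the factor

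$$
\psi^{-1}\exp\{-A/\psi+A\,Z\cdot\delta-A|\delta|^2/2\}.
$$

Hence $(A,Z)$ is sufficient. Also, $A$ is exponential with mean $\psi$, and $Z$ given $A$ is $\mathcal N(\delta,\mathbf I/A)$.

To realize (4), compute $(A,Z)$ from the actual echo by the same formulas. Report $\zeta=Z+U$, with $U$ drawn from $\mu_A$, and declare a miss with the remaining probability.

*Step 2: an exact rule.* Conversely, let $(Q_\psi)$ be realizable. By total variation convergence and sufficiency, we may replace the receivers by randomized rules based on $(A,Z)$.

Under $(\delta,\psi)=(0,1)$, the joint laws of $(A,Z,\text{output})$ are tight, the miss being an isolated point. A subsequential limit defines a rule $\kappa(d\zeta\mid a,w)$, where $(a,w)$ is the value of $(A,Z)$.

The likelihood ratio for any other $(\delta,\psi)$ is an integrable function of $(A,Z)$. The law of $(A,Z)$ is fixed along the sequence, so this ratio can be approximated in $L^1$ by bounded continuous functions, uniformly along the sequence. Convergence therefore extends to every $(\delta,\psi)$, and the rule $\kappa$ has error measure exactly $Q_\psi$.

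*Step 3: convolution.* Let $\phi_a$ be the density of $\mathcal N(0,\mathbf I/a)$, and let a hat denote the Fourier transform. Define

$$
c(a,w,t)=\int_{\mathbb R^n}e^{it\cdot(\zeta-w)}\kappa(d\zeta\mid a,w),
$$

$$
M(a,\delta,t)=\int e^{it\cdot(w-\delta)}c(a,w,t)\,\phi_a(w-\delta)\,dw .
$$

Then $\hat Q_\psi(t)=\int_0^\infty\psi^{-1}e^{-a/\psi}M(a,\delta,t)\,da$ for every $\delta$. The Laplace transform of a bounded function on an interval of arguments determines the function. Hence $M(a,\delta,t)=M(a,0,t)$ for almost every $a$. By continuity in $(\delta,t)$, one null set serves for all $(\delta,t)$.

We finish with the analytic continuation used in Bickel's proof of Hájek's theorem. The function $M$ is entire in $\delta$, so we may set $\delta=-it/a$. This gives

$$
M(a,0,t)=e^{-|t|^2/(2a)}\int c(a,w,t)\,\phi_a(w)\,dw=e^{-|t|^2/(2a)}\hat\mu_a(t).
$$

Here $\mu_a$ is the subprobability law of $\zeta-Z$ on detection, given $A=a$, under $\delta=0$. This is (4). ∎

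### Proof of Theorem 2

Suppose that (5) holds. Take $\mu_a=0$ for $a\le u$. For $a>u$, let $\mu_a$ be the law of

$$
\Big(\frac1{a-u}-\frac1a\Big)^{1/2}G+\frac{V}{\sqrt{a-u}} .
$$

The error given $A=a>u$ then has the law of $(G+V)/\sqrt{a-u}$. Given $A>u$, the excess $A-u$ has the law of $\psi B$. The model is therefore realized.

Conversely, suppose that (4) satisfies Assumption 2. Taking total masses and inverting the Laplace transform gives $\mu_a(\mathbb R^n)=\mathbf 1_{a>u}$ almost everywhere. For $v,s>0$, put

$$
k_v(t)=e^{-|t|^2/(2(u+v))}\hat\mu_{u+v}(t),\qquad T(t,s)=\int_0^\infty se^{-sv}k_v(t)\,dv .
$$

Assumption 2 gives $T(t,s)=\mathrm E\,e^{i\sqrt s\,t\cdot W}$ for $s$ near $1$. Thus

$$
T(\sqrt c\,t,s)=T(t,cs) \tag{A-1}
$$

for all $t$ when $c$ and $s$ are near $1$. Both sides are analytic in $s>0$, so the restriction on $s$ can be removed. Iterating (A-1) then removes the restriction on $c$.

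Now invert the Laplace transform in (A-1) and use continuity in $t$. For each $c>0$ and almost every $v$, we get $k_v(\sqrt c\,t)=k_{v/c}(t)$ for all $t$. In terms of $\chi_v(t)=k_v(\sqrt v\,t)$, this says $\chi_v=\chi_{v/c}$. By Fubini's theorem, $\chi_v$ equals one characteristic function $\chi$ for almost every $v$.

For almost every $v$, the function

$$
\chi(t)\exp\Big\{\frac{v|t|^2}{2(u+v)}\Big\}=\hat\mu_{u+v}(\sqrt v\,t)
$$

is a characteristic function. Let $v\to\infty$ through such values. By Lévy's continuity theorem, $\chi(t)e^{|t|^2/2}$ is the characteristic function of some vector $V$. Finally,

$$
\mathrm E\,e^{it\cdot W}=T(t,1)=\int_0^\infty e^{-v}\chi(t/\sqrt v)\,dv,
$$

which is (5). Since $\mathrm E|G+V|^2\ge n$ and $\mathrm EB^{-1}=\infty$, we have $\mathrm E|W|^2=\infty$. ∎

## Appendix B: Proof of Lemma 1

Recall that $\nu\ge1$, $b=\nu+j$ and $d_j=(b+1)r-j$. On $(0,1)$, define

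$$
F_j(r)=br^j(1-r)^{\nu+1},\qquad m_j(dr)=br^{b-2}(1-r)\,d_j^2\,dr .
$$

Put $\xi'=\xi/c_n$. By (11) and (12),

$$
\int\frac{|\nabla f_j|^2}{f_j+\xi}\,dw=2\int\frac{F_j}{F_j+\xi'}\,dm_j=2\int_0^\infty m_j\{F_j>y\}\,\frac{\xi'\,dy}{(y+\xi')^2}.
$$

Fix $j\ge1$. It suffices to prove

$$
m_j\{F_j>y\}\le m_0\{F_0>y\}\quad\text{for all }y>0, \tag{B-1}
$$

with strict inequality on an interval.

The function $F_0$ decreases from $\nu$ to $0$. The function $F_j$ increases up to $r_*=j/(b+1)$ and then decreases. For $r\in[r_*,1]$, put

$$
q(r)=(br^j/\nu)^{1/(\nu+1)},\qquad \tau(r)=1-(1-r)q(r).
$$

Then $\tau$ increases, $\tau(1)=1$ and $F_0(\tau(r))=F_j(r)$. Step 1 shows that $\tau(r_*)>0$. Hence $\max F_j<\nu$, so (B-1) holds for $y\ge\max F_j$ and is strict for $\max F_j<y<\nu$.

Every remaining level has the form $y=F_j(r)$ with $r>r_*$. For such a level, $\{F_j>y\}\subset[0,r]$. It is therefore enough to prove

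$$
\Delta(r):=m_0[0,\tau(r)]-m_j[0,r]\ge0\qquad(r_*\le r\le1). \tag{B-2}
$$

*Step 1: the endpoints.* By (13), $\Delta(1)=\nu\big(L(f_0)-L(f_j)\big)>0$.

For the other endpoint, put $\epsilon=r_*^j=(1+(\nu+1)/j)^{-j}$. Then $\epsilon\le1/3$ for $j=1$, and $\epsilon\le1/4$ for $j\ge2$. Dropping the factor $1-r$ and using $b-1\ge j$, we obtain

$$
m_j[0,r_*]\le b(b+1)^2\int_0^{r_*}r^{b-2}(r_*-r)^2dr=\frac{2j\,r_*^{b}}{b-1}\le2\epsilon\,r_*^\nu . \tag{B-3}
$$

Next,

$$
(1-\tau(r_*))^{\nu+1}=c\,(1-r_*)^\nu,\qquad c=\frac{b(\nu+1)}{\nu(b+1)}\,\epsilon .
$$

The fraction is at most $4/3$ for $j=1$, and is always at most $2$. Hence $c\le1/2$. Let $\tau_-=(r_*^\nu/2)^{1/(\nu+1)}$. The weighted arithmetic–geometric mean inequality gives

$$
\tau_-\le\frac{1/2+\nu r_*}{\nu+1},\qquad 1-\tau(r_*)\le\frac{1/2+\nu(1-r_*)}{\nu+1}. \tag{B-4}
$$

Adding these shows that $\tau(r_*)\ge\tau_->0$.

Direct integration gives

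$$
m_0[0,t]=\frac{\nu(\nu+1)}{\nu+2}\,t^{\nu+1}\big[\nu+2-(\nu+1)t\big],
$$

and the leading fraction is at least $2/3$. With the first inequality in (B-4), this yields

$$
m_0[0,\tau(r_*)]\ge m_0[0,\tau_-]\ge r_*^\nu\Big[\frac12+\frac{\nu(1-r_*)}3\Big].
$$

For $j\ge2$, the bracket is at least $1/2\ge2\epsilon$. For $j=1$, we have $r_*\le1/3$, so the bracket is at least $13/18>2\epsilon$. Comparison with (B-3) proves $\Delta(r_*)\ge0$.

*Step 2: a single crossing.* On $(r_*,1)$, we have $0<d_j\le(\nu+1)r$ and $\tau'=qd_j/((\nu+1)r)$. Differentiating (B-2) gives

$$
\Delta'=\nu(\nu+1)\,\tau^\nu q^2\,\frac{(1-r)d_j}{r}\,(1-\omega),\qquad \omega=\frac{(rq)^{\nu-1}d_j}{(\nu+1)\tau^\nu}.
$$

We show that $\omega$ is nondecreasing. Using $d_j\le(\nu+1)r$, and then $(b+1)(1-r)+d_j=\nu+1$, we find

$$
\begin{aligned}
\frac{\omega'}{\omega}&=\frac{(\nu-1)(b+1)}{(\nu+1)r}+\frac{b+1}{d_j}-\frac{\nu\tau'}{\tau}\\
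&\ge\frac{\nu\big[(b+1)\tau-qd_j\big]}{(\nu+1)r\tau}=\frac{\nu\big[b+1-(\nu+1)q\big]}{(\nu+1)r\tau}.
\end{aligned}
$$

The last expression is nonnegative, because

$$
q\le(1+j/\nu)^{1/(\nu+1)}\le1+\frac{j}{\nu(\nu+1)}\le\frac{b+1}{\nu+1}.
$$

Thus $\Delta'$ changes sign at most once, and only from positive to negative. The minimum of $\Delta$ on $[r_*,1]$ is attained at an endpoint, where it is nonnegative by Step 1. This proves (B-2) and the lemma. ∎
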